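# On the statistical cost of depth in linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding layers to a linear network is widely thought to strengthen its implicit regularization. We prove that it can instead raise the sample complexity from polylogarithmic to polynomial in the dimension. We consider gradient flow started from scaled orthogonal layers and a zero last layer. On one noiseless least-squares problem with a rank-one $d\times d$ target, a network of depth $L$ needs $d^{(L-2)/(L-1)}$ samples, up to logarithms, even with the best common initialization scale and the best stopping time. This exponent is exact. On a second problem, rank minimization, nuclear norm minimization and depth two all succeed with $\tilde O(d)$ samples, while every larger depth needs $\tilde\Omega(d^{4/3})$. Finally, we allow a separate scale for each layer and identify one explicit quantity that governs distribution-free learning.

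## 1 Introduction

Linear networks are the standard model for asking why unregularized training generalizes. Varre et al. [2023] studied the two-layer case with an orthogonal first layer and a zero second layer. They showed that the initialization scale determines the spectrum of the hidden layer, and that the singular values of the predictor follow a mirror flow whose potential approaches the nuclear norm. They also pointed to a trade-off in which a smaller scale buys a better solution with a longer training time.

Depth is usually expected to push in the same direction. Deeper networks separate large singular values from small ones more sharply, and they recover low-rank matrices better in experiments [Arora et al., 2019]. The question behind this literature is statistical: *with the scale and stopping time well chosen, does a deeper network need fewer samples?*

We show that it can need far more. In a deep network, a direction that has already been learned moves much faster than one that has not. The first learned direction can therefore memorize the sample before a second one appears. A larger initialization shortens the wait, but then the network memorizes through its initial kernel. At depth two there is a wide range of scales between these two failures. From depth three on, the range closes unless the sample is polynomially large.

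Our results for gradient flow (GF) are as follows.

(i) In Theorem 3.1, we give a least-squares problem on which the optimally tuned depth-$L$ network has sample complexity $\tilde\Theta(d^{(L-2)/(L-1)})$. Each additional layer increases the exponent.

(ii) In Theorem 3.2, we show that the failure persists with many more samples than the target has degrees of freedom. A preference for low rank therefore does not account for it.

(iii) In Theorem 3.3, we treat arbitrary layer scales. We give a necessary condition for learning the nuclear norm ball under every bounded distribution with polylogarithmically many samples. It is sufficient at depths two and three, and at larger depths when the additional layers start large enough.

Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses their limits. Complete proofs are in the appendix.

### 1.1 Related Work

The first relevant line of work concerns the benefits of depth. For commuting measurements, vanishing initialization leads to minimum nuclear norm at depth two [Gunasekar et al., 2017] and at larger depths [Arora et al., 2019]. In diagonal networks, depth makes the rich regime easier to reach [Woodworth et al., 2020] and widens the window for early stopping [J. Li et al., 2021]. Gissin et al. [2020], Chou et al. [2020] and Z. Li et al. [2021] show that depth promotes incremental, low-rank learning. Razin and Cohen [2020] and Z. Li et al. [2021] give examples in which GF prefers low rank to low norm. These examples identify the selected interpolator but do not bound sample complexity. We know of no earlier lower bound in the literature that increases with depth and holds at every common scale and stopping time.

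The second line concerns guarantees at depth two. Recovery from small initialization is known under restricted isometry [Y. Li et al., 2018] and under incoherence [Ma and Fattahi, 2024]. Stéphanovitch and Stromme [2026] prove failure from large initialization. Min et al. [2021] and Zhang and Peyré [2026] obtain convergence rates from the imbalance between layers. Our separations need an upper bound that has no isometry assumption and is polylogarithmic in the scale, so we prove one.

We borrow several tools. The conservation laws are due to Arora et al. [2018] and Du et al. [2018]. Closed dynamics under isotropic imbalance appear in Varre et al. [2023], Kunin et al. [2024] and Tu et al. [2024]. Our Lyapunov function for a single output comes from the time-warped mirror flows of Azulay et al. [2021] and Varre et al. [2023]. We also use the "improve or localize" principle of Jin et al. [2018] and the path-length argument of Oymak and Soltanolkotabi [2019]. The hard distributions draw on long-tail memorization [Feldman, 2020] and gradient starvation [Pezeshki et al., 2021].

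## 2 Preliminaries and problem setup

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The positive constants $c,C,n_0$ are absolute, subscripts indicate any dependence, and values may change between lines. Throughout, $d\ge8$.

**Data.** An example is a pair $(X,Y)$, where $X\in\mathbb R^{d\times d}$ and $Y$ is a closed interval with $\operatorname{dist}(0,Y)\le1$. A point $Y=\{y\}$ is an ordinary regression label, and a half-line is a one-bit measurement. Given $n$ independent examples, set

$$\mathcal L(\beta)=\frac1{2n}\sum_{i=1}^n\operatorname{dist}(\langle X_i,\beta\rangle,Y_i)^2,\qquad \operatorname{err}(\beta)=\mathbb E\min\{1,\operatorname{dist}(\langle X,\beta\rangle,Y)^2\}.$$

A matrix $\beta_*$ *realizes* the distribution if $\langle X,\beta_*\rangle\in Y$ almost surely. We use two classes of distributions.

- *Bounded:* $\|X\|\le1$. We then set $D=\log d$.
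- *Sub-Gaussian:* $\mathbb E\exp((u^\top Xv)^2/16)\le2$ for all unit $u,v$. We then set $D=d$.

In either class, a realizing matrix of bounded nuclear norm can be learned to constant error from $O(D)$ samples by nuclear norm minimization (Lemma B.2).

**Gradient Flow.** The predictor is $\beta=W_1\cdots W_L$, with $d\times d$ layers and $L\ge2$. With $R=-\nabla\mathcal L(\beta)$, GF reads

$$\dot W_j=(W_1\cdots W_{j-1})^\top R\,(W_{j+1}\cdots W_L)^\top. \tag{2.1}$$

**Initialization.** We take $W_L(0)=0$ and $W_j(0)=\sqrt{\gamma_j}\,O_j$ for $j<L$, where $O_j$ is orthogonal and $\gamma_j>0$. For $L=2$ this is the initialization of Varre et al. [2023]. We call it *uniform* if all the $\gamma_j$ equal one number $\gamma$. Orthogonal changes of the hidden bases do not affect $\beta(t)$, so we assume $O_j=I$.

**Waking time.** Put

$$h(a)=\prod_{j<L}\sqrt{\gamma_j+a^2},\qquad \kappa=h(0)^2,\qquad \tau=\int_0^{\alpha(1)}\frac{da}{h(a)},$$

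where $\alpha$ is the inverse of $a\mapsto ah(a)$. The number $\kappa$ is the scale of the initial kernel. The *waking time* $\tau$ is the time a unit gradient takes to raise a singular value of $\beta$ from $0$ to $1$.

**Effective scales.** Sort the scales as $\gamma_{(1)}\le\dots\le\gamma_{(L-1)}$ and define

$$\mu=\prod_{j=2}^{L-1}\sqrt{\gamma_{(j)}},\qquad \lambda_j=\mu\gamma_{(j)},$$

with $\lambda_j=\infty$ for $j\ge L$. A singular value of $\beta$ leaves the kernel regime at size about $\lambda_1$. It starts to move a third layer at size about $\lambda_2$. For uniform initialization, $\mu=\gamma^{(L-2)/2}$ and $\lambda_j=\gamma^{L/2}$ for $j<L$.

## 3 Main result: sample complexity and depth

### 3.1 The cost of each layer

Let $m=\lfloor d/4\rfloor$ and $\delta=10^{-3}$. Single out the following blocks of $\beta$, no two of which share a row or a column: the entries $b_1=\beta_{11}$ and $b_2=\beta_{22}$, a row $w$ of length $m$, and $m$ further entries $z_1,\dots,z_m$.

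Under the distribution $P_d$, the label is $1$. The measurement has one of two forms, each with probability $1/2$:

$$\text{(A)}\quad\langle X,\beta\rangle=\delta b_1+w_j,\qquad\qquad \text{(B)}\quad\langle X,\beta\rangle=\delta b_2+\langle\zeta,z\rangle .$$

Here $\zeta$ is uniform on $\{\pm1\}^m$. The *token* $j\in\{1,\dots,m\}$ is drawn from an equal mixture of the point mass at $1$, the uniform law, and the law proportional to $1/(j\log^2(j+1))$.

This distribution is bounded. It is realized by the rank-one matrix

$$\beta_*=\delta^{-1}(e_1+e_2)(e_1+e_2)^\top,$$

whose norm does not depend on $d$. Multiplying each example by a random sign would balance the labels without changing the loss.

**Theorem 3.1.** *[Exact exponent] Train on $n$ examples from $P_d$, and let $\varepsilon\in(0,1)$.*

*(i) Suppose $L\ge3$ and $n_0\le n\le c_L\,d^{(L-2)/(L-1)}/\log^6d$. With probability at least $1-1/n$,*

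$$\operatorname{err}(\beta(t))\ge\tfrac1{13}\qquad\text{for every uniform scale }\gamma>0\text{ and every }t\ge0 .$$

*(ii) Suppose $L\ge3$ and $n\ge C_{L,\varepsilon}\,d^{(L-2)/(L-1)}\log d$. Some uniform scale and some time give $\mathbb E\operatorname{err}(\beta(t))\le\varepsilon$.*

*(iii) For $L=2$, the conclusion of (ii) holds once $n\ge C_\varepsilon\log^9d$.*

**Interpretation of the theorem.** The exponents at depths $2,3,4,5,\dots$ are $0,\frac12,\frac23,\frac34,\dots$. Part (i) holds for all scales and times on one event, so it applies even if they are tuned with access to the test error. It also covers the end of training. The labels have no noise, and the network fits them using features that carry no information about unseen examples.

**Beyond the degrees of freedom.** Theorem 3.1 concerns $n<d$, where low rank alone cannot ensure generalization. One might hope that deep networks succeed as soon as rank minimization does. The next theorem rules this out.

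**Theorem 3.2.** *[Failure above the rank threshold] Let $L\ge3$ and $d\ge C_L$. There is a sub-Gaussian distribution with point and half-line labels, realized by a rank-one matrix of norm at most $C_L$, with the following property. If*

$$d\le n\le c_L\,d^{\,1+\frac{L-2}{2L-3}}/\log d,$$

*then with probability at least $1-1/d$ we have $\operatorname{err}(\beta(t))\ge c_L$ for every uniform scale and every $t\ge0$.*

The exponent is $4/3$ at depth three and increases to $3/2$. On the same problem, nuclear norm minimization reaches any constant error with $O(d)$ samples. So does rank minimization, because the error sets of rank-one matrices have VC dimension $O(d)$ [Goldberg and Jerrum, 1995]. Depth two needs $O(d\log^8d)$ samples, by the next theorem.

### 3.2 Which initializations learn

For arbitrary layer scales, define

$$\mathcal C=d\lambda_1+\frac1{\lambda_2}+\log^2\Big(2+\frac1{\lambda_1}\Big).$$

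**Theorem 3.3.** *Let $L\ge2$ and $\gamma_1,\dots,\gamma_{L-1}>0$.*

*(a) **Necessity.** If $n_0\le n\le c_Ld$ and $n\log^{12}n\le c_L\,\mathcal C$, then on $P_d$, with probability at least $1-1/n$, we have $\operatorname{err}(\beta(t))\ge1/13$ for all $t$.*

*(b) **Sufficiency.** Let $0<\varepsilon\le1\le B$ and*

$$T=C_L(B/\varepsilon)^{11}(1+1/\lambda_2)\log^8(2+1/\lambda_1).$$

*Assume $\lambda_3\ge T$, which is automatic if $L\le3$. If $n\ge C_L\varepsilon^{-2}D\,T^3(T+d\lambda_1)$, then for every bounded or sub-Gaussian distribution,*

$$\mathbb E\operatorname{err}(\beta(T/\mu))\le\inf_{\|\beta\|_*\le B}\mathbb E\operatorname{dist}(\langle X,\beta\rangle,Y)^2+\varepsilon .$$

*If $L=2$ and $\gamma_1=1/d$, the same bound holds with $T=C_{B,\varepsilon}\log^4d$ and $n\ge C_{B,\varepsilon}D\log^8d$.*

**Discussion.** Consider bounded distributions, with $B=2000$ and a small fixed $\varepsilon$. For $L\le3$ and $\mathcal C\le d$, the distribution-free sample complexity lies between $\mathcal C^{1-o(1)}$ and $\mathcal C^{O(1)}$. Here we use $\log^2 d\le C\mathcal C$.

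Each term of $\mathcal C$ is a separate obstruction.

- A large $d\lambda_1$ lets the initial kernel memorize.
- A large $1/\lambda_2$ means that three layers are small, so learned directions outrun new ones.
- A large $\log(1/\lambda_1)$ produces the same delay at depth two. Hence the limit of vanishing initialization needs order $d$ samples on $P_d$ even for $L=2$.

Separate scales can remove the cost of depth. A three-layer network needs $\tilde\Omega(\sqrt d)$ samples at every uniform scale, but only polylogarithmically many with $(\gamma_1,\gamma_2)=(1/d,1)$.

### 3.3 Sketch of the proofs

All the proofs start from the following description of the flow. It includes rectangular predictors so that it applies to blocks. We write $F[x,x']$ for the divided difference of $F$.

**Lemma 3.1.** *Let $W_L$ be $k\times p$ with $k\le p$, and let the other layers be $k\times k$. Suppose they solve (2.1) for a continuous $R(t)$, from the initialization above. Let $a_1,\dots,a_k$ be the singular values of $W_L$.*

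*(a) There is a singular value decomposition $\beta=U\operatorname{diag}(a_ih(a_i))V^\top$ for which*

$$\|\dot W_L\|_F^2=\sum_ih(a_i)^2\|u_i^\top R\|^2\ge\kappa\|R\|_F^2 .$$

*Moreover, $\frac d{dt}\|W_L\|_F^2=2\langle R,\beta\rangle$.*

*(b) If $k=p$, then $(U^\top\dot\beta V)_{ij}=F[a_i^2,a_j^2]\,(U^\top RV)_{ij}$, where $F(x)=x\prod_{l<L}(\gamma_l+x)$.*

*(c) If $k=1$ and $\xi=W_L$, then $\beta=h(\|\xi\|)\xi$ and $\dot\xi=h(\|\xi\|)R$. If also $p=1$, then*

$$\int_0^{\xi(t)}\frac{da}{h(a)}=\int_0^tR .$$

*In particular, $|\beta(t)|<1$ whenever $|\int_0^tR|<\tau$.*

By (c), the useful entries $b_1,b_2$ stay small until their accumulated gradient reaches $\tau$. The lower bounds show that memorization removes the gradient first.

**Proposition 3.1.** *Let $n_0\le n\le cd$. With probability at least $1-1/n$ over a sample from $P_d$, the following holds for all depths and scales. If*

$$\min\Big\{\frac n{d\kappa},\ \alpha(\sqrt n)^2\log^4n\Big\}\le c\,\tau, \tag{3.1}$$

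*then $\operatorname{err}(\beta(t))\ge1/13$ for all $t\ge0$.*

The two terms are the memorization times of $z$ and $w$. Frequent tokens enlarge $w$, which then learns rarer tokens faster. Since $\alpha(\sqrt n)^2\le n^{1/L}$, this process accelerates with depth.

For the upper bound, we express the deep flow as a two-layer flow with a perturbed gradient. The decrease of the loss controls the perturbation. On a time window where the loss hardly decreases, the gradient is almost constant. It must then be small, because otherwise the predictor would grow exponentially. Put $Q(y)=\prod_{j=2}^{L-1}(1+y/\lambda_j)$.

**Proposition 3.2.** *Let $H\ge1$ satisfy $\frac1n\sum_i(u^\top X_iv)^2\le H$ for all unit $u,v$. For all $T,s\ge1$ and every matrix $\beta^\circ$,*

$$\mathcal L(\beta(T/\mu))-\mathcal L(\beta^\circ)\le C_LH^2\|\beta^\circ\|_*\left[\frac{\log(2+T/\lambda_1)}s+\frac{s^4\sqrt{Q(T)}+s^2/\lambda_2}T\right].$$

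*Also, $\|\beta(T/\mu)\|_*^2\le2Q(T)\,T(T+d\lambda_1)$.*

## 4 Further thoughts and perspectives

**Perspectives.** Training time has a statistical cost. While a network waits for one feature, it keeps fitting the sample with the features it already has. The delays that produce a sharply separated spectrum also allow this overfitting.

**Limitations and Future Work.** The lower bounds use constructed distributions, and they are compatible with depth helping on isotropic designs. The exponent in Theorem 3.1 is exact for $P_d$. We do not know whether another bounded distribution forces a larger one. Theorem 3.2 uses one-bit labels, and we have not proved it for point labels alone. For $L\ge4$, Theorem 3.3 leaves open the case where $\mathcal C$ is small but $\lambda_3<T$, which includes hidden layers initialized at the identity. Finite step sizes and Gaussian initialization are not covered.

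## Organization

- Section A proves the two propositions and then the three theorems.
- Section B proves Lemma 3.1 and the supporting estimates.

We use Chernoff bounds and two standard facts about an $N\times n$ random matrix with independent entries [Vershynin, 2018].

- For standard Gaussian entries, all singular values lie within $\sqrt n+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.
- For sign or Gaussian entries and $n\le cN$, the smallest singular value is at least $\sqrt{N/2}$ with probability at least $1-2e^{-cN}$.

## A Main Proofs

Write $\theta=(W_1,\dots,W_L)$. Along GF we have $-\dot{\mathcal L}=\|\dot\theta\|^2$, and $\mathcal L(0)\le1/2$. Cauchy–Schwarz gives

$$\|W_L(t)\|_F^2\le\|\theta(t)-\theta(0)\|^2\le t/2. \tag{A.1}$$

The vector field is locally Lipschitz, so the solution is unique and, by (A.1), global.

Suppose all measurements are supported on blocks that share no row or column. Then (2.1) preserves the following form: $W_L$ is supported on these blocks, and the other layers are block diagonal along their row sets. Each block thus evolves as a separate network, driven by its block of $R$, and Lemma 3.1 applies to it.

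### A.1 Proof of Proposition 3.1

Let $q_j$ be the fraction of the sample that has form (A) with token $j$, and let $q=\sum_jq_j$. Put $\sigma_n^2=n/\log^4n$. We work on the event that both of the following hold.

- For every $j\le\lceil32\sigma_n^2\rceil$, the frequency $q_j$ is at least half its expectation.
- The sign vectors in the sample satisfy $\|\sum_ic_i\zeta_i\|^2\ge\frac m2\sum_ic_i^2$ for all coefficients $c_i$.

Each token in the first condition has expected count at least $c\log^2n$. The event therefore has probability at least $1-1/n$. On it, $q_1\ge1/12$.

Let $r_i=1-\langle X_i,\beta\rangle$. Define $\rho_A^2=\frac1n\sum r_i^2$, summing over the examples of form (A), and define $\rho_B$ likewise. The subsystems $(b_1,w)$ and $(b_2,z)$ are independent gradient flows. Hence $\rho_A$ and $\rho_B$ are nonincreasing and at most $1$. Also,

$$|R_{11}|\le\delta\rho_A,\qquad |R_{22}|\le\delta\rho_B. \tag{A.2}$$

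**Memorization by the kernel.** Suppose $n/(d\kappa)\le c\tau$. Lemma 3.1(a) gives

$$-\rho_B\dot\rho_B\ge\kappa\Big\|\frac1n\sum_ir_i\zeta_i\Big\|^2\ge\frac{\kappa m}{2n}\rho_B^2 .$$

Thus $\int_0^\infty\rho_B\le2n/(\kappa m)\le\tau$. By (A.2) and Lemma 3.1(c), $|b_2|<1$ at all times. A new example has form (B) and satisfies $\langle\zeta,z\rangle\le0$ with probability at least $1/4$. The error is therefore at least $(1-\delta)^2/4$.

**Memorization by a learned direction.** Suppose now that $\alpha(\sqrt n)^2\log^4n\le c\tau$. Let $t_*$ be the first time at which $|b_1|=1$, possibly infinite. We bound $\int_0^{t_*}\rho_A$.

Put $v=1-\delta b_1$, so that $|v-1|\le\delta$ before $t_*$. By Lemma 3.1(c),

$$w=h(\|\xi\|)\xi,\qquad\dot\xi=h(\|\xi\|)g,\qquad g_j=q_j(v-w_j).$$

In particular,

$$-\rho_A\dot\rho_A\ge h(\|\xi\|)^2\|g\|^2. \tag{A.3}$$

*Step 1: the row wakes up.* Let $t_1$ be the first time at which $\rho_A^2\le q-1/24$. Define

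$$\Phi=\xi_1-\int_0^{\|\xi\|}ah(a)\,da .$$

Then $\dot\Phi=h(\|\xi\|)\langle g,e_1-w\rangle$. For fixed $v$, the function $\ell(x)=\frac12\sum_jq_j(v-x_j)^2$ is convex. It satisfies $\nabla\ell(w)=-g$, $2\ell(w)=\rho_A^2$ and $2\ell(e_1)\le q-1/12+3\delta$. Before $\min(t_1,t_*)$, it follows that

$$\langle g,e_1-w\rangle\ge\ell(w)-\ell(e_1)\ge1/100 .$$

Hence $0\le\Phi\le\|\xi\|$ and $\dot\Phi\ge h(\Phi)/100$. The function $a-\int_0^auh(u)\,du$ is maximal at $a=\alpha(1)$, so $\Phi\le\alpha(1)$. Integrating gives $\min(t_1,t_*)\le100\tau$.

On $[t_1,t_*)$ we have $\|w\|>1/100$. Otherwise we would have $\rho_A^2\ge q(1-\delta-1/100)^2>q-1/24$, contradicting the monotonicity of $\rho_A$.

*Step 2: intermediate norms.* Consider a time before $t_*$ at which $\sigma=\|w\|$ lies in $[1/100,\sigma_n]$, and set $N=\lceil32\sigma^2\rceil$. At most $16\sigma^2$ coordinates of $w$ exceed $1/4$. So at least $N/2$ of the first $N$ tokens have residual at least $1/2$. Each of them has $q_j\ge c/(N\log^2n)$, which gives

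$$\|g\|^2\ge\frac c{\sigma^2\log^4n}.$$

Since $h(\|\xi\|)=\sigma/\alpha(\sigma)$, inequality (A.3) shows that $\rho_A^2$ decreases at rate at least $c/(\alpha(\sqrt n)^2\log^4n)$. The set of such times thus has measure at most $C\alpha(\sqrt n)^2\log^4n$.

*Step 3: large norms.* Every nonzero $q_j$ is at least $1/n$, so $\|g\|^2\ge\rho_A^2/n$. When $\|w\|\ge\sigma_n$, we also have $h(\|\xi\|)\ge\sigma_n/\alpha(\sqrt n)$. Then (A.3) yields

$$\rho_A\le-\alpha(\sqrt n)^2\log^4n\cdot\dot\rho_A .$$

These times contribute at most $\alpha(\sqrt n)^2\log^4n$ to the integral.

Together, the three steps give

$$\int_0^{t_*}\rho_A\le100\tau+C\alpha(\sqrt n)^2\log^4n\le200\tau .$$

As $200\delta<1$, (A.2) and Lemma 3.1(c) force $t_*=\infty$. For a token absent from the sample, $g_j=0$, so $w_j=0$ at all times. At least $m/2$ tokens are absent, and a new example contains one with probability at least $1/12$. The error is at least $(1-\delta)^2/12\ge1/13$. $\square$

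### A.2 Proof of Proposition 3.2

In this proof we measure time in units of $1/\mu$, so the horizon is $T$. Put $y_i=\mu a_i^2$ and

$$G(y)=y(\lambda_1+y)Q(y).$$

The singular values of $\beta$ satisfy $\sigma_i^2=G(y_i)$. By (A.1), $\sum_iy_i\le T$ throughout $[0,T]$. Summing $\sigma_i\le\sqrt{Q(T)}(\sqrt{\lambda_1y_i}+y_i)$ proves the norm bound.

By Lemma 3.1(b), in the singular bases of $\beta$,

$$\dot\beta_{ij}=m_{ij}R_{ij},\qquad-\dot{\mathcal L}=\sum_{i,j}m_{ij}R_{ij}^2,\qquad m_{ij}=G[y_i,y_j].$$

**Reduction to two layers.** Let $\nu=\lambda_1/2$. Define $\tilde R$ as the unique solution of

$$\dot\beta=\sqrt{\beta\beta^\top+\nu^2I}\;\tilde R+\tilde R\sqrt{\beta^\top\beta+\nu^2I}.$$

In the singular bases, $\tilde R_{ij}=m_{ij}R_{ij}/(\sqrt{\sigma_i^2+\nu^2}+\sqrt{\sigma_j^2+\nu^2})$. Lemma B.3 therefore gives

$$\|\tilde R-R\|_F^2\le-\frac{C_L}{\lambda_2}\dot{\mathcal L}. \tag{A.4}$$

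For a matrix $A$, write $\mathsf S(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. Set

$$Z=\mathsf S(\beta),\qquad K=\mathsf S(\tilde R),\qquad E=\sqrt{Z^2+\nu^2I}.$$

Then $\dot Z=KE+EK$. The derivative $\dot E$ is the unique solution of $E\dot E+\dot EE=Z\dot Z+\dot ZZ$. Since $E$ and $Z$ commute, substitution shows that $\dot E=KZ+ZK$. Thus $M=E+Z$ obeys

$$\dot M=KM+MK .$$

The eigenvalues of $M$ are $\sqrt{\sigma_i^2+\nu^2}\pm\sigma_i$. They lie in $[\nu/\chi,\nu\chi]$, where $\chi=1+2\sqrt{G(T)}/\nu$. Let $\Gamma$ be the propagator of $\dot x=Kx$ over any subinterval of $[0,T]$. Then $M_{\rm end}=\Gamma M_{\rm start}\Gamma^\top$, so

$$\|\Gamma\|\le\chi,\qquad\log(3\chi)\le C_L\log(2+T/\lambda_1). \tag{A.5}$$

The second inequality uses $Q(T)\le(1+T/\lambda_1)^{L-2}$.

**The gradient on a window.** Cauchy–Schwarz gives $\|R\|\le\sqrt{2H\mathcal L}\le\sqrt H$. Consider a window of length $s$ over which the loss drops by $\Delta$. Choose a time $u$ in it with $-\dot{\mathcal L}(u)\le\Delta/s$. For every $t$ in the window,

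$$\|\nabla_\theta\mathcal L(u)\|^2\le\mu\Delta/s,\qquad\|\theta(t)-\theta(u)\|^2\le s\Delta/\mu .$$

On the segment joining $\theta(u)$ and $\theta(t)$, the product of the operator norms of any $L-2$ layers is at most $\mu\sqrt{Q(T)}$. The second-order Taylor remainder of $\theta\mapsto\beta$ therefore has nuclear norm at most $\frac L2s\Delta\sqrt{Q(T)}$. It follows that

$$\langle R(u),\beta(t)-\beta(u)\rangle\le\Delta+\tfrac L2\sqrt H\,s\Delta\sqrt{Q(T)} .$$

Each scalar loss $\ell=\frac12\operatorname{dist}(\cdot,Y_i)^2$ is convex with a $1$-Lipschitz derivative. It thus satisfies

$$(\ell'(x)-\ell'(x'))^2\le2\big(\ell(x)-\ell(x')-\ell'(x')(x-x')\big).$$

Averaging over the sample and applying Cauchy–Schwarz gives

$$\begin{aligned}\|R(t)-R(u)\|^2&\le2H\big(\mathcal L(t)-\mathcal L(u)+\langle R(u),\beta(t)-\beta(u)\rangle\big)\\&\le C_LH^{3/2}s\Delta\sqrt{Q(T)}.\end{aligned} \tag{A.6}$$

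Call the window *quiet* if

$$\Delta\le\Delta_0:=\fr{c_L}{H^{3/2}s^3\sqrt{Q(T)}+s/\lambda_2}.$$

For $c_L$ small, (A.4) and (A.6) imply that on a quiet window

$$\int\|\tilde R-R\|\le\tfrac14,\qquad\int\|R-R(u)\|\le\tfrac14 .$$

Expanding the propagator by Duhamel's formula around the constant generator $\mathsf S(R(u))$ gives

$$\|\Gamma-e^{s\mathsf S(R(u))}\|\le(e^{1/2}-1)e^{s\|R(u)\|}.$$

The largest eigenvalue of $\mathsf S(R(u))$ is $\|R(u)\|$, so $\|\Gamma\|\ge e^{s\|R(u)\|}/3$. By (A.5), the integral of $\|R\|$ over a quiet window is at most $C_L\log(2+T/\lambda_1)$.

**Summation.** Divide $[0,T]$ into windows of length $s$ and one shorter remainder. At most $1/(2\Delta_0)$ windows are not quiet. On those windows and on the remainder, use $\|R\|\le\sqrt H$. Then $\frac1T\int_0^T\|R\|$ is at most $C_LH^2$ times the bracket in the proposition.

Lemma 3.1(a) gives $\int_0^T\langle R,\beta\rangle\ge0$. Monotonicity and convexity of the loss now yield

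$$T\big(\mathcal L(\beta(T))-\mathcal L(\beta^\circ)\big)\le\int_0^T\langle R,\beta^\circ-\beta\rangle\le\int_0^T\langle R,\beta^\circ\rangle. \tag{A.7}$$

The last integral is at most $\|\beta^\circ\|_*\int_0^T\|R\|$. $\square$

### A.3 Proof of Theorem 3.3

**(a)** We verify (3.1), using Lemma B.1. The constant in the theorem is taken sufficiently small in terms of $L$.

If $d\lambda_1\ge\mathcal C/3$, then $n$ is at most a small multiple of $d\min(1,\lambda_1)$. Since $\kappa\tau\ge c_L\min(1,\lambda_1)$, the first term in (3.1) is small enough.

Next suppose that $n\log^{12}n\le c_L'/\lambda_2$, for a sufficiently small $c_L'$. Then $\lambda_1\le1$, so $\mu\tau\ge c_L$. The inequality $G(y)\ge y^3/\lambda_2$ gives $\mu\alpha(\sqrt n)^2\le(n\lambda_2)^{1/3}$. The second term in (3.1) is then small enough.

In the remaining case, $\lambda_2\ge c_L'n^{-13}$ and $\log^2(2+1/\lambda_1)\ge\mathcal C/3$. So $\log(1/\lambda_1)$ exceeds a large multiple of $\sqrt n\log^6n$, and Lemma B.1 gives $\mu\tau\ge c_L\log(1/\lambda_1)$. Since $G(y)\ge y^2$, we have $\mu\alpha(\sqrt n)^2\le\sqrt n$. Again (3.1) holds.

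**(b)** Write $\Lambda=\log(2+1/\lambda_1)$ and $T=K(1+1/\lambda_2)\Lambda^8$, where $K=C_L(B/\varepsilon)^{11}$. Since $\lambda_2\ge\lambda_1$, we have $\log(2+T/\lambda_1)\le C\Lambda\log K$. Since $\lambda_3\ge T$,

$$Q(T)\le2^L(1+T/\lambda_2)\le2^LT(1+1/\lambda_2).$$

Take $s=C_L'(B/\varepsilon)\Lambda\log K$ in Proposition 3.2. Its bracket is at most

$$\frac{C\varepsilon}{C_L'B}+C_L''\,\frac{(B/\varepsilon)^4\log^4K}{\sqrt K}.$$

By Lemma B.2, $H\le C$ outside an event of probability $e^{-n}$. Choose $C_L'$, and then the constant in $K$, large enough. Outside that event,

$$2\mathcal L(\beta(T/\mu))\le2\mathcal L(\beta^\circ)+\varepsilon/3\qquad\text{whenever }\|\beta^\circ\|_*\le B .$$

For every sample, $\|\beta(T/\mu)\|_*^2\le C_LT^3(T+d\lambda_1)$. Lemma B.2 thus bounds the expected gap between true and empirical error by $\varepsilon/3$. The empirical error is at most $\min(1,2\mathcal L)$, and $e^{-n}\le\varepsilon/3$. Taking expectations proves the claim.

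For $L=2$ and $\gamma_1=1/d$, we have $Q=1$ and $\lambda_2=\infty$. The same argument applies with $s=C_{B,\varepsilon}\log d$ and $T=C'_{B,\varepsilon}\log^4d$, and the nuclear norm is at most $2T$. $\square$

### A.4 Proof of Theorem 3.1

**(i)** Put $\lambda=\gamma^{L/2}$. By Lemma B.1, condition (3.1) holds if $\lambda\ge C_Ln/d$. Otherwise $\lambda<C_Ln/d\le1$, and the same lemma gives

$$\tau\ge c_L\lambda^{-(L-2)/L}\ge c_L(d/n)^{(L-2)/L}.$$

Since $ah(a)\ge a^L$, we have $\alpha(\sqrt n)^2\le n^{1/L}$. So (3.1) holds whenever $n^{L-1}\log^{4L}n\le c_Ld^{L-2}$. This follows from the hypothesis, because $4L/(L-1)\le6$. The event in Proposition 3.1 does not depend on $\gamma$.

**(ii)** Inequality (A.7) holds in any unit of time. Apply it with $\beta^\circ=\beta_*$, and use Lemma 3.1(c) for $b_1$ and $b_2$:

$$t\,\mathcal L(\beta(t))\le\frac1\delta\int_0^t(R_{11}+R_{22})\le\frac2\delta\int_0^\infty\frac{da}{h(a)}\le\frac\pi\delta\gamma^{-(L-2)/2}.$$

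Choose $\gamma=d^{-2/(L(L-1))}$ and $t=4\pi(\delta\varepsilon)^{-1}\gamma^{-(L-2)/2}$. Then $2\mathcal L(\beta(t))\le\varepsilon/2$. From $ah(a)\le C_L(\sqrt\kappa\,a+a^L)$ and (A.1),

$$\|\beta(t)\|_*^2\le C_L(\kappa dt+t^L)\le C_{L,\varepsilon}\,d^{(L-2)/(L-1)}.$$

Lemma B.2 completes the proof.

**(iii)** This is the last assertion of Theorem 3.3(b), with $B=2/\delta$. $\square$

### A.5 Proof of Theorem 3.2

**Construction.** Let $m=\lfloor d/4\rfloor$. Let $k=4^J$ be the largest power of four not exceeding $c_Ld^{(L-2)/(2L-3)}/\log d$. We may assume $J\ge2$ and $k\le cm$. We prove the result for $d\le n\le c_L'km$.

Fix a small $\eta=\eta_L\in(0,1/2]$, to be chosen below. In this proof, $\delta=\min(\eta/4,1/100)$. Use the blocks $b_1,b_2$, a block $[V,N]\in\mathbb R^{k\times(k+m)}$ with $V$ square, and a block $Z\in\mathbb R^{m\times m}$. The examples express the following constraints, where $G$ and $G'$ are standard Gaussian matrices.

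| Form | Constraint | Probability |
|---|---|---|
| $(\mathrm A_j)$, $j\in\{0,J\}$ | $\delta b_1+2^{-j}\operatorname{tr}V\ge1$ | $1/5$ each |
| $(\mathrm A_j)$, $0<j<J$ | $\delta b_1+2^{-j}\operatorname{tr}V\ge1$ | $1/(5(J-1))$ each |
| $(\mathrm A')$ | $2^{-J}\operatorname{tr}V+\langle G,N\rangle\le1-\eta$ | $1/5$ |
| $(\mathrm B)$ | $\delta b_2+\langle G',Z\rangle=1$ | $1/5$ |

This distribution is sub-Gaussian and is realized by $\delta^{-1}(e_1+e_2)(e_1+e_2)^\top$.

It suffices to keep one of $|b_1|,|b_2|$ below $1$ for all time. If $|b_2|\le1$, form (B) gives error at least $(1-\delta)^2/10$. If $|b_1|\le1$, there are two cases.

- If $2^{-J}\operatorname{tr}V\le1-\eta/2$, then $(\mathrm A_J)$ is violated by at least $\eta/4$.
- Otherwise $(\mathrm A')$ is violated by at least $\eta/2$ with conditional probability at least $1/2$.

In both cases the error is at least $\eta^2/80$.

**The sample event.** With probability at least $1-1/d$, the following three statements hold.

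1. The frequency $q_j$ of each form $(\mathrm A_j)$ is at least half its expectation.
2. For all coefficient vectors $x$, $\|\sum_ix_iG_i'\|_F^2\ge m^2\|x\|^2/2$.
3. For all $x$ and all orthogonal projections $P$ on $\mathbb R^k$ of rank $k/2$,

$$\Big\|P\sum_ix_iG_i\Big\|_F^2\ge\frac{km}{16}\|x\|^2. \tag{A.8}$$

Only the third statement needs explanation. For fixed $P$, the map $x\mapsto P\sum x_iG_i$ is a Gaussian matrix with $km/2$ rows and at most $n$ columns. Its smallest singular value is at least $0.6\sqrt{km}$, except with probability $2e^{-km/800}$. With the same failure probability, the map without $P$ has norm at most $1.1\sqrt{km}$. Take a union bound over a $1/10$-net of projections in operator norm, of size at most $21^{k^2}$. Since $k\le cm$, this proves (A.8).

**Large scales.** Put $\lambda=\gamma^{L/2}$ and suppose $\lambda\ge k/d$. As in Section A.1, $\int_0^\infty\rho_B\le2n/(\kappa m^2)$. This is at most $\tau$, by Lemma B.1 and $n\le c_L'km$. Hence $|b_2|<1$ for all time.

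From now on, $\lambda<k/d$. Then

$$\tau\ge c_L(d/k)^{(L-2)/L}. \tag{A.9}$$

Let $r_j\ge0$ be the violation of $(\mathrm A_j)$, and let $r_i'\ge0$ be the violations on the examples of form $(\mathrm A')$. Put

$$\rho'^2=\frac1n\sum_ir_i'^2,\qquad\rho^2=\sum_jq_jr_j^2+\rho'^2 .$$

The subsystem $(b_1,V,N)$ is a gradient flow for $\rho^2/2$. We have $\rho\le1$ and $0\le R_{11}\le\delta\rho$, so $b_1\ge0$. The block of $R$ at $[V,N]$ is

$$R^\flat=\Big[gI,\ -\frac1n\sum_ir_i'G_i\Big],\qquad g=\sum_jq_j2^{-j}r_j-\frac{2^{-J}}n\sum_ir_i' .$$

Let $t_*$ be the first time at which $b_1=1$.

**First phase: $k$ directions wake together.** Until $(\mathrm A')$ becomes active, uniqueness gives

$$N=0,\qquad V=\sigma I,\qquad\sigma=ah(a),\qquad\dot a=h(a)g\ge0 .$$

This phase ends at the time $t_1$ when $\sigma$ reaches $\sigma_*=(1-\eta)/\sqrt k$. Put $a_*=\alpha(\sigma_*)$, so that $ka_*^2\le k^{1-1/L}$.

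Consider times before $\min(t_1,t_*)$. While $k\sigma\le1/2$, form $(\mathrm A_0)$ gives $g\ge1/40$. This part lasts at most $40\tau$.

Afterwards, let $j$ be the smaller of $J$ and the least integer with $2^j\ge2k\sigma$. Then $2^j\le4k\sigma$, $r_j\ge\eta/2$ and $q_j\ge1/(10J)$. Consequently,

$$\frac d{dt}a^2=2\sigma g\ge\frac\eta{40Jk}.$$

We conclude that

$$\min(t_1,t_*)\le40\tau+40\eta^{-1}Jk^{1-1/L}. \tag{A.10}$$

**Second phase: these directions memorize.** Suppose $t_1<t_*$. At time $t_1$ we have $\rho\le\eta$. Let $W$ be the last layer of the block $[V,N]$. Consider the times after $t_1$, up to the first failure of

$$\|W(t)-W(t_1)\|_F<a_*\sqrt{k/8}. \tag{A.11}$$

The vector of singular values is $1$-Lipschitz in Frobenius norm. So at least $k/2$ singular values of $W(t)$ are at least $a_*/2$. Let $P$ project onto $k/2$ corresponding left singular vectors of $[V,N]$. Lemma 3.1(a) and (A.8) give

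$$\|\dot W\|_F^2\ge h(a_*/2)^2\|PR^\flat\|_F^2\ge\tfrac12h(a_*/2)^2(kg^2+\rho'^2).$$

The sequence $r_j$ is monotone in $j$, and $q_0,q_J\ge1/10$. Therefore $\sqrt k\,g\ge\frac1{10}\max_jr_j-\rho'$, which implies $\rho\le10\sqrt k|g|+11\rho'$. With $h_*=h(a_*)=\sigma_*/a_*$ and $h(a_*/2)\ge2^{1-L}h_*$, we obtain

$$-\rho\dot\rho\ge\|\dot W\|_F^2\ge c_Lh_*^2\rho^2. \tag{A.12}$$

The constant here does not depend on $\eta$.

It follows that $\|\dot W\|_F\le-C_L\dot\rho/h_*$. The distance travelled by $W$ is thus at most

$$C_L\eta/h_*\le2C_L\eta\,a_*\sqrt k .$$

Fix $\eta$ so small that this is less than half the bound in (A.11). Then (A.11) never fails, and (A.12) gives

$$\int_{t_1}^\infty\rho\le C_L/h_*^2\le C_Lk^{1-1/L}.$$

Together with (A.10), this shows that

$$\int_0^{t_*}\rho\le40\tau+C_LJk^{1-1/L}.$$

Since $L\le2L-3$, the choice of $k$ makes $J^Lk^{2L-3}$ an arbitrarily small multiple of $d^{L-2}$. By (A.9), the right side is then at most $80\tau$. As $80\delta<1$, Lemma 3.1(c) gives $t_*=\infty$. $\square$

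## B Supporting Lemmas

*Proof of Lemma 3.1.* Put $\gamma_L=0$. Differentiating along (2.1) shows that

$$W_j^\top W_j-W_{j+1}W_{j+1}^\top=(\gamma_j-\gamma_{j+1})I$$

at all times. Start from a singular value decomposition of $W_L$ and take polar decompositions of $W_{L-1},\dots,W_1$ in turn. This gives

$$W_j=U_{j-1}\operatorname{diag}\Big(\sqrt{\gamma_j+a_i^2}\Big)U_j^\top .$$

Set $U=U_0$ and $V=U_L$. Part (a) follows by multiplying these factors and using $\dot W_L=(W_1\cdots W_{L-1})^\top R$.

For (b), differentiate the product $\beta$. The $(i,j)$ entry of $U^\top RV$ is multiplied by

$$\sum_{l=1}^L\ \prod_{r<l}(\gamma_r+a_i^2)\prod_{r>l}(\gamma_r+a_j^2),$$

which equals $F[a_i^2,a_j^2]$ by telescoping.

For (c), the first $L-1$ layers are positive scalars whose product is $h(\|\xi\|)$. The last two claims follow by separating variables. $\square$

**Lemma B.1.** *[Waking time] We have $\kappa=\mu\lambda_1$ and*

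$$\mu\tau\ge c_L\min(1,1/\lambda_1),\qquad\mu\tau\ge c_L\log\frac{2^{-L}\min(1,\lambda_2)}{\lambda_1}.$$

*In particular, $\kappa\tau\ge c_L\min(1,\lambda_1)$.*

*Proof.* The identity is immediate. With $G(y)=y(\lambda_1+y)Q(y)$, the substitution $y=\mu a^2$ gives

$$\mu\tau=\int_{\{y\ge0:\,G(y)\le1\}}\frac{dy}{2\sqrt{G(y)}} .$$

For $y\le2^{-L}\min(\lambda_1,1/\lambda_1)$, we have $G(y)\le2^{L-1}\lambda_1y\le1$. For $\lambda_1\le y\le2^{-L}\min(1,\lambda_2)$, we have $G(y)\le2^{L-1}y^2\le1$. Integrating over these ranges gives the two bounds. The second is trivial if its range is empty. $\square$

**Lemma B.2.** *[Uniform convergence] Let $\operatorname{err}_n$ be the empirical version of $\operatorname{err}$. For a bounded or sub-Gaussian distribution,*

$$\mathbb E\sup_{\|\beta\|_*\le r}\big(\operatorname{err}(\beta)-\operatorname{err}_n(\beta)\big)\le Cr\sqrt{D/n}.$$

*If $n\ge D$, Proposition 3.2 applies with $H\le C$, with probability at least $1-e^{-n}$.*

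*Proof.* The clipped loss is $2$-Lipschitz. Symmetrization and contraction [Ledoux and Talagrand, 1991] bound the left side by $Cr\,\mathbb E\|\frac1n\sum_i\epsilon_iX_i\|$, where the $\epsilon_i$ are independent signs.

In the bounded case, the matrix Rademacher inequality [Tropp, 2015] gives $\mathbb E\|\sum_i\epsilon_iX_i\|\le\sqrt{2n\log(2d)}$, and $H=1$ is admissible.

In the sub-Gaussian case, restrict $u,v$ to $1/4$-nets of the sphere. There are at most $9^{2d}$ pairs, and the restriction loses a factor of at most two in the operator norm and in $\sqrt H$. The sub-Gaussian maximal inequality gives $\mathbb E\|\sum_i\epsilon_iX_i\|\le C\sqrt{nd}$. For each pair, Markov's inequality gives

$$\mathbb P\Big(\frac1n\sum_i(u^\top X_iv)^2>x\Big)\le2^ne^{-nx/16}.$$

A union bound proves the claim about $H$. $\square$

**Lemma B.3.** *[Comparison with two layers] Let $\nu=\lambda_1/2$ and $y\ge y'\ge0$. With $G$ as in Lemma B.1, put*

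$$m=G[y,y'],\qquad S=\sqrt{G(y)+\nu^2}+\sqrt{G(y')+\nu^2}.$$

*Then $(m/S-1)^2\le C_Lm/\lambda_2$.*

*Proof.* Let $m_0=y+y'+2\nu$. If $L=2$, then $m=S=m_0$. Assume $L\ge3$. The product rule for divided differences gives

$$m=m_0Q(y)+y'(2\nu+y')\,Q[y,y'] .$$

We have $0\le Q[y,y']\le Q'(y)\le LQ(y)/\lambda_2$. Also,

$$(x+\nu)^2\le G(x)+\nu^2\le(x+\nu)^2Q(y)\qquad\text{for }0\le x\le y .$$

It follows that

$$m_0\le S\le m_0\sqrt{Q(y)},\qquad m_0Q(y)\le m\le m_0Q(y)(1+Ly/\lambda_2).$$

In particular, $m/S\ge1$ and $m\ge y$.

If $y\le\lambda_2$, then $m/S-1\le C_Ly/\lambda_2$. The square of this is at most $C_Ly/\lambda_2\le C_Lm/\lambda_2$.

If $y>\lambda_2$, use $S^2\ge G(y)$ and $m\le G'(y)\le LG(y)/y$. These give

$$(m/S-1)^2\le\frac{m^2}{G(y)}\le\frac{Lm}y\le\frac{Lm}{\lambda_2}.\qquad\square$$
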